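# Minimax Transfer Learning for Spatial Autoregressive Models without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial autoregressive (SAR) model is hard to estimate from one small region, and data from similar regions can help. Zeng, Zhong and Xu (2024) gave a convergence rate for this transfer problem. They assume strong instruments and a fixed number of sources, and we show that their conditions also force the number of covariates to be bounded. We remove all three restrictions. Our estimator of the regression coefficients attains their rate, with sharper logarithms, on every stable collection of networks and even when the spatial coefficients are not identified. It allows spatially correlated covariates and errors with only two moments. With strong instruments, the same bound holds for the whole parameter. Without instruments, and with i.i.d. units, a second estimator recovers the spatial coefficients at a rate that depends on the Frobenius norms of the weight matrices but not on the dimension or sparsity. Lower bounds for each fixed collection of networks show that these rates are minimax for any fixed number of sources, and under explicit conditions when that number grows.

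## 1 Introduction

Regional studies often have many covariates and few observations. In the election study of Zeng, Zhong and Xu (2024), hereafter ZZX, a state has about 60 counties and each county has 142 predictors. The outcomes of neighboring counties are also dependent. An estimator for one state must therefore handle this dependence and borrow from states with different networks and covariate distributions.

The SAR model is the standard description of such dependence. It is usually fitted by two-stage least squares (2SLS; Kelejian and Prucha, 1998; Lee, 2003) or by quasi-likelihood (Whittle, 1954; Lee, 2004). The instruments of 2SLS are spatial lags of the covariates, and they become weak when the regression signal is small or the network is dense. Slow rates on dense networks are studied by Lee (2004), Hayes and Levin (2024), and Wang and Jadbabaie (2025).

For independent observations, Bastani (2021), Li, Cai and Li (2022), and Tian and Feng (2023) developed transfer methods that fit the sources and then correct the fit on the target. Li et al. (2024) and He et al. (2024) estimate the source coefficients jointly to cope with unequal covariate distributions. Wang et al. (2025) study transfer in a regression on network-averaged covariates.

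ZZX brought transfer learning to the SAR model. Let there be $q$ covariates, an $s$-sparse target parameter $\theta_0$, and $n_0$ target observations. Let $K$ sources have $n_{\mathcal A}$ observations in total and parameters within $\ell_1$ distance $h$ of $\theta_0$. Their Theorem 1, made explicit for 2SLS in their Theorem 2, states that
$$
\|\hat\theta-\theta_0\|^2=O_{\mathbb P}\Big(\frac{s\log q}{n_{\mathcal A}}+\frac{s\log q}{n_0}\wedge h\sqrt{\frac{\log q}{n_0}}\wedge h^2+\frac{h^2\log n_{\mathcal A}}{n_{\mathcal A}}\wedge\frac{\log^3 n_{\mathcal A}}{n_{\mathcal A}^3}\Big).\tag{1}
$$
The conditions include fixed $K$, $q^2h=O(1)$, $s^2\log n_0=o(n_0)$, and a well-conditioned instrumented design in every dataset. We know of no sharper result, and of no lower bound, for this problem.

This paper makes three contributions. First, we give an estimator that improves (1) without any of these conditions. Instrument strength is needed only for its spatial coefficients. Second, we estimate the spatial coefficients without instruments, at a rate free of $q$ and $s$. Third, we prove lower bounds for every fixed collection of networks.

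Our approach differs from that of ZZX in two ways. (1) We fit the reduced form directly, so there is no first-stage regression on $q(p+1)$ instruments, where $p$ is the number of weight matrices. The zero diagonals of these matrices alone give the loss its curvature in the regression coefficients. (2) We penalize the contrasts between sources by the root mean square of their $\ell_1$ norms. This avoids a union bound over sources, so individual sources may be very small.

Section 2 states the problem, Section 3 the estimators, and Section 4 the theorems. Section 5 concludes. The proofs are in the Supplementary Materials below.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $\iota_1,\iota_2,\dots$. For $j\in[q]$ and $x\in\mathbb R^q$, put
$$
w_j=\sqrt{\log(eq/j)},\qquad d_j=j\log(eq/j),\qquad \|x\|_*=\sum_j w_j|x|_{(j)},
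$$
where $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$. This is the sorted $\ell_1$ norm of Bogdan et al. (2015). The sequence $d_j$ increases, $d_j\ge j$, and $\sum_{j\le r}w_j^2\le 2d_r$. Hence
$$
\|x\|\le\|x\|_*\le w_r\|x\|_1+\sqrt{2d_r}\,\|x\|,\qquad r\in[q].\tag{2}
$$
Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $p$, the constants in the assumptions, the confidence level and the tuning constants. They do not otherwise depend on the networks, and never on $q,s,h,K$ or the sample sizes.

## 2 Problem and Model Settings

Dataset $0$ is the target, and $\mathcal A=[K]$, $K\ge1$, is the known set of informative sources. Dataset $k$ has $n_k$ units and follows
$$
Y_k=W_k(\lambda_k)Y_k+X_k\beta_k+V_k,\qquad W_k(v)=\sum_{l=1}^p v_lW_{k,l}.
$$
Here $X_k$ is $n_k\times q$, the weight matrices $W_{k,l}$ are known, and $p$ is fixed. Put
$$
\theta_k=(\lambda_k,\beta_k),\quad n_{\mathcal A}=\sum_{k\in\mathcal A}n_k,\quad N=n_0+n_{\mathcal A},\quad S_k(\mu)=I-W_k(\mu),\quad T_k(\mu)=S_k(\mu)^{-1}.
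$$

Fix $L\ge2$ and a compact set $\Lambda\subset\{\mu\in\mathbb R^p:\|\mu\|\le L\}$. Let $\Theta_t=\Lambda\times\{b\in\mathbb R^q:\|b\|\le t\}$. For $s\in[q]$ and $h\ge0$, the parameter class is
$$
\mathcal P(s,h)=\Big\{(\theta_k)_{k=0}^K:\ \theta_k\in\Theta_L,\ \|\beta_0\|_0\le s,\ \max_k\|\theta_k-\theta_0\|_1\le h\Big\}.
$$
ZZX also assume bounded coefficients.

The information that a network carries about its spatial coefficients is described by
$$
|v|_k=\|W_k(v)\|_F,\qquad m_k=\sum_l\|W_{k,l}\|_F^2 .
$$
For a set $I$ of datasets, let $|v|_I^2=\sum_{k\in I}|v|_k^2$ and $m_I=\sum_{k\in I}m_k$. Then $|v|_I^2\le m_I\|v\|^2$.

## 3 Statistical Methodology

### 3.1 Estimation from the reduced form

Define
$$
f_k(\mu,b)=T_k(\mu)X_kb,\qquad \ell_k(\mu,b)=\|Y_k-f_k(\mu,b)\|^2 .
$$
The procedure has two tuning constants, $\tau$ and $\kappa$. It uses neither $s$ nor $h$.

**The transferring stage.** We compute three kinds of preliminary estimates. The *pooled* estimate is
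$$
\theta^P=(\lambda^P,\beta^P)\in\arg\min_{(\mu,b)\in\Theta_L}\ \sum_{k\in\mathcal A}\ell_k(\mu,b)+\tau\sqrt{n_{\mathcal A}}\,\|b\|_* .\tag{3}
$$
The same program on the target alone, with $n_0$ in place of $n_{\mathcal A}$, gives the *target-only* estimate $\beta^T$. Let $\beta^{T,r}$ keep the $r$ entries of $\beta^T$ of largest magnitude and set the others to zero.

For each $r\in[q]$, minimize over $(\mu_k,b_k)\in\Theta_L$, $k\in\mathcal A$,
$$
\sum_{k\in\mathcal A}\ell_k(\mu_k,b_k)+\tau\,\mathrm{pen}_r(b),\qquad
\mathrm{pen}_r(b)=\sqrt{n_{\mathcal A}}\,\|\bar b\|_*+w_r\Big(K\sum_{k\in\mathcal A}n_k\|b_k-\bar b\|_1^2\Big)^{1/2},\tag{4}
$$
where $\bar b=\sum_k n_kb_k/n_{\mathcal A}$. The *fused* estimate $\beta^{F,r}$ is the value of $\bar b$ at a minimizer.

**The debiasing stage.** Minimize
$$
\ell_0(\mu,b)+\tau\big\{\sqrt{n_0}\,w_r\|b-\gamma\|_1+d_r\big\}\tag{5}
$$
over $r\in[q]$, $\gamma\in\{\beta^P,\beta^{F,r},\beta^{T,r}\}$ and $(\mu,b)\in\Theta_{3L}$. Denote the minimizing $(\mu,b)$ by $\check\theta=(\check\lambda,\check\beta)$.

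> **Algorithm 1.**
> 1. Compute the preliminary estimates (3) and (4), and then $\check\theta$ from (5).
> 2. Set $\hat\beta=\beta^P$ if $\|\check\beta-\beta^P\|^2\le\kappa d_1/n_0$, and $\hat\beta=\check\beta$ otherwise.
> 3. Set $\hat\lambda=\lambda^P$ if $\|\check\theta-\theta^P\|^2\le\kappa d_1/n_0$, and $\hat\lambda=\check\lambda$ otherwise.
> 4. Return $\hat\theta=(\hat\lambda,\hat\beta)$.

*Remark 1.* The two-stage outline is that of Li, Cai and Li (2022) and ZZX. Averaging jointly fitted source coefficients is due to He et al. (2024), whose penalty differs from (4). Steps 2 and 3 are comparisons in the manner of Lepski (1991). Least squares on the SAR reduced form has been used in fixed dimension, for example by Wang and Lee (2013).

### 3.2 Estimation of the spatial coefficients without instruments

If the units are i.i.d. and the covariates are centered, then $X_k\beta_k+V_k$ has i.i.d. centered entries. We may then treat $Y_k$ as a pure SAR process. For a set $I$ of datasets, we sum the criterion of Whittle (1954):
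$$
\tilde\lambda_I\in\arg\min_{\mu\in\Lambda}\sum_{k\in I}\frac{\|S_k(\mu)Y_k\|^2}{|\det S_k(\mu)|^{2/n_k}},\qquad \tilde\lambda_k=\tilde\lambda_{\{k\}}.\tag{6}
$$
The expectation of the $k$th summand is minimized exactly at $\lambda_k$, for every $n_k$ and every error variance. Many small networks can therefore be pooled without an incidental parameter bias.

> **Algorithm 2.** Given a tuning constant $\tau'$, minimize $t\ge0$ over $\mu_0,\dots,\mu_K\in\Lambda$ subject to
> $$\max_k\|\mu_k-\mu_0\|_1\le t,\qquad |\mu_0-\tilde\lambda_0|_0\le\tau',$$
> $$\sum_{k\in\mathcal A}|\mu_k-\tilde\lambda_k|_k^2\le\tau'^2K,\qquad |\mu_0-\tilde\lambda_{\mathcal A}|_{\mathcal A}\le\tau'(1+t\sqrt{m_{\mathcal A}}).$$
> Return $\hat\lambda^W=\mu_0$.

*Remark 2 (Computation).* For fixed spatial coefficients, $r$ and $\gamma$, the programs (3)–(5) are convex. So is Algorithm 2 when $\Lambda$ is convex. Our upper bounds remain valid if $\Lambda$ is replaced in (3)–(6) by an $N^{-1/2}$-net. For fixed $K$, this leaves polynomially many convex programs. Under Assumption 4 below, one may instead fix $\mu_k=\tilde\lambda_k$ in (4), and the number of programs is then polynomial for all $K$. Section S.5 justifies both modifications.

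## 4 Theoretical Results

### 4.1 Convergence rate on arbitrary networks

**Assumption 1 (Network structure).** The matrices $W_{k,l}$ are non-random with zero diagonals, $\|W_{k,l}\|\le L$, and $\|T_k(\mu)\|\le L$ for all $\mu\in\Lambda$.

**Assumption 2 (Design and errors).** The datasets are independent, and the following hold for each $k$.

1. $X_k=\Gamma_kZ_k$, where $\Gamma_k$ is unknown and non-random, with $\|\Gamma_k\|,\|\Gamma_k^{-1}\|\le L$.
2. The rows $z$ of $Z_k$ are independent, with $\mathbb Ee^{z^\top x}\le e^{L\|x\|^2}$ and $\mathbb E(z^\top x)^2\ge\|x\|^2/L$ for all $x$.
3. $V_k$ is independent of $Z_k$, $\mathbb EV_k=0$, and $\|\mathbb EV_kV_k^\top\|\le L$.

**Assumption 3 (Strong instruments).** We have $\|\beta_0\|\ge1/L$. For all $v$, $|v|_0^2\ge n_0\|v\|^2/L$ and $|v|_{\mathcal A}^2\ge n_{\mathcal A}\|v\|^2/L$.

*Remark 3.* Assumption 1 allows directed, dense or linearly dependent weight matrices. Assumption 2 implies centered covariates, as in ZZX. It allows spatial correlation in both covariates and errors, and it does not require the covariance matrices of different datasets to be close.

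Define
$$
\psi(h,n)=h^2\wedge\min_{r\in[q]}\Big(\frac{d_r}{n}+\frac{h^2}{r}\Big),\qquad
\mathcal R(n)=1\wedge\Big\{\frac{d_s}{N}+\Big(\frac{d_s}{n_0}\wedge\psi(h,n)\Big)\Big\},\qquad
\bar n=n_0\wedge\frac NK .
$$

**Theorem 1 (Convergence rate of Algorithm 1).** Let $\eta\in(0,1)$. Take $\tau\ge\tau_0(\eta,L,p)$ and $\kappa\ge\kappa_0(\eta,L,p,\tau)$, for sufficiently large $\tau_0$ and $\kappa_0$. Under Assumptions 1 and 2, for every parameter in $\mathcal P(s,h)$, with probability at least $1-\eta$:

(a) $\|\hat\beta-\beta_0\|^2\le C\,\mathcal R(\bar n)$;

(b) if Assumption 3 also holds, $\|\hat\theta-\theta_0\|^2\le C\,\mathcal R(\bar n)$.

There is no condition relating $q,s,h,K$ and the sample sizes. The next result shows that Theorem 1(b) covers the setting of (1), and that this setting is low-dimensional. We read the constants in the assumptions of ZZX as uniform in the sample sizes, and their datasets as independent with $\lambda_k\in\Lambda$.

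**Proposition 1.** Assumptions 1, 2 and 4 of ZZX imply $q=O(1)$. For large samples, the hypotheses of their Theorem 2 imply our Assumptions 1–3 for some $L$.

*Remark 4.* For fixed $K$ we have $\bar n\asymp n_0$. Also,
$$
\frac{d_s}{n_0}\wedge\psi(h,n_0)\ \lesssim\ \frac{s\log(eq)}{n_0}\wedge h\sqrt{\frac{\log(eq)}{n_0}}\wedge h^2 .
$$
To see this, let $x=h\sqrt{n_0/d_1}$. Use $h^2$ if $x<1$, take $r=\lceil x\rceil$ if $1\le x\le q$, and use $d_s\le q$ if $x>q$. Thus for $q\ge2$ our rate is never larger than (1). It omits the last term of (1), and it gains a factor $\log q$ in the first term when $s\asymp q$.

For linear regression, He et al. (2024) obtain the first two terms of (1) with growing $K$ and unequal covariances. They assume Gaussian errors, $n_0\gtrsim s\log q$ and $n_k\gtrsim K^2s\log q$, and their tuning depends on $s$ and $h$. Theorem 1 needs none of these. On the other hand, their bound involves the average contrast, allows unbounded coefficients, and has polynomially small failure probability.

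### 4.2 Convergence rate of the spatial coefficients

Put $\Psi_k(\mu)=S_k(\mu)^\top S_k(\mu)$.

**Assumption 4 (Identification from second moments).**

1. In each dataset, $\Gamma_k=I$, the rows of $X_k$ are i.i.d., and the errors are i.i.d. with variance at least $1/L$ and fourth moment at most $L^2$.
2. $\Lambda$ is convex. For some $c_0\in(0,1]$ and all $k$ and $\mu,\mu'\in\Lambda$,
$$\min_{a\in\mathbb R}\|\Psi_k(\mu)-a\Psi_k(\mu')\|_F\ge c_0|\mu-\mu'|_k .$$

Part 2 is automatic for the two most common kinds of weights.

**Proposition 2.** Let Assumption 1 hold and let $\Lambda$ be convex. Then Assumption 4(2) holds, with $c_0$ depending only on $L$ and $p$, in each of these cases:

(a) all $W_{k,l}$ are symmetric and $0\in\Lambda$;

(b) $p=1$, each weight matrix is nonnegative with row sums at most one, and $\Lambda\subset[-1+1/L,\,1-1/L]$.

Qualitative identification from second moments is known; see Martellosio (2022, Proposition 3.2). Proposition 2 gives a quantitative bound that is uniform over networks.

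The rate is a modulus of continuity in the sense of Donoho and Liu (1991):
$$
\omega=\max\Big\{\|v\|:\ \|v\|\le1,\ \ |v|_0^2+\sum_{k\in\mathcal A}\min_{\|a\|_1\le h}|v-a|_k^2\le1\Big\}.\tag{7}
$$
Call the networks *balanced* if $|v|_0^2\ge c_0m_0\|v\|^2$ and $|v|_{\mathcal A}^2\ge c_0m_{\mathcal A}\|v\|^2$ for all $v$. This always holds when $p=1$.

**Theorem 2 (Convergence rate of Algorithm 2).** Let Assumptions 1, 2 and 4 hold, and let $\tau'$ be sufficiently large in terms of $\eta,L,p,c_0$. For every parameter in $\mathcal P(s,h)$, with probability at least $1-\eta$,
$$\|\hat\lambda^W-\lambda_0\|^2\le CK\omega^2 .$$
For balanced networks the factor $K$ can be dropped, and, with $1/0=\infty$,
$$
\omega^2\asymp 1\wedge\frac1{m_0}\wedge\Big(h^2+\frac1{m_{\mathcal A}}\Big).\tag{8}
$$

*Remark 5.* Theorem 2 holds when $\beta_0=0$, and also when $\beta_0$ is too dense to estimate. Take $p=1$ and row-normalized regular graphs of degree $g_k$, so that $m_k=n_k/g_k$. For bounded degrees, (8) is of order $N^{-1}+(h^2\wedge n_0^{-1})$. For $h=0$, this improves the bound that (1) gives for $\lambda_0$ by a factor of at least order $s\log q$. In general, a source counts as $n_k/g_k$ observations for $\lambda_0$ and as $n_k$ observations for $\beta_0$.

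### 4.3 Minimax optimality

**Theorem 3 (Lower bounds).** Fix any networks satisfying Assumption 1. Suppose that $\Lambda\supset\{\mu:\|\mu\|\le1/L\}$ and $2\le s\le q$. Let all entries of the $X_k$ and $V_k$ be independent $N(0,1)$. Then
$$
\inf_{\beta'}\sup_{\mathcal P(s,h)}\mathbb P\big\{\|\beta'-\beta_0\|^2\ge c\,\mathcal R(n_0)\big\}\ge\frac14,\qquad
\inf_{\lambda'}\sup_{\mathcal P(s,h)}\mathbb P\big\{\|\lambda'-\lambda_0\|^2\ge c\,\omega^2\big\}\ge\frac14 ,
$$
where the infima are over all estimators. The first bound remains true under the restriction $\|\beta_0\|\ge1$.

The three theorems determine the minimax squared error, at any fixed level $\eta<1/4$, in the following cases.

| Parameter | Assumptions | Minimax rate | Range of $K$ |
|---|---|---|---|
| $\beta_0$ | 1, 2 | $\mathcal R(n_0)$ | $Kn_0\lesssim N$, or any $K$ if $h^2\lesssim\log(eq)/n_0$ |
| $\theta_0$ | 1, 2, 3 | $\mathcal R(n_0)$ | the same |
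| $\lambda_0$ | 1, 2, 4 | $\omega^2$ | $K$ bounded, or any $K$ if balanced |
| $\theta_0$ | 1, 2, 4 | $\mathcal R(n_0)+\omega^2$ | both of the above |

The condition $Kn_0\lesssim N$ holds for every bounded $K$. For growing $K$, it says that the average source size is at least of the order of the target size.

## 5 Conclusion

In the ranges above, spatial dependence does not change the minimax rate for transferring the regression coefficients. For the spatial coefficients, network information takes the place of sample size, and the dimension of the covariates plays no role.

Two gaps remain for growing $K$. The bounds for $\beta_0$ may differ when the sources are on average much smaller than the target, and those for $\lambda_0$ may differ on unbalanced networks. Our tuning constants depend on $L$ and $\eta$, and we have not studied their numerical choice or the detection of $\mathcal A$.

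## Supplementary Materials

Sections S.1 and S.2 concern $B$ independent datasets, indexed by $k\in[B]$, whose networks and designs satisfy Assumptions 1 and 2. Their total size is $n$. For $u=(u_1,\dots,u_B)$, put $\|u\|_n^2=\sum_kn_k\|u_k\|^2$. Define $\bar u$ and $\mathrm{pen}_r(u)$ as in (4), with $(B,n)$ in place of $(K,n_{\mathcal A})$. The symbol $\zeta$ denotes a nonnegative random variable with $\mathbb E\zeta\le C$. It may change between occurrences, but it does not depend on the parameters over which a bound is uniform.

We use two standard facts.

**(F1)** If $\xi$ has independent centered entries, then $\operatorname{Var}(\xi^\top H\xi)\le C\|H\|_F^2\max_i\mathbb E\xi_i^4$.

**(F2)** Let $\Omega=\{z\in\mathbb C^p:\operatorname{dist}(z,\Lambda)<1/(2\sqrt pL^2)\}$. A Neumann series gives $\|T_k(z)\|\le2L$ on $\Omega$. The volume of $\Omega$ is at most $C$. By the mean value property, $\sup_\Lambda|F|\le C\int_\Omega|F|$ for every $F$ holomorphic on $\Omega$.

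### S.1 A multiplier inequality

Let $Q$ be a function with $Q(0)=0$ and $Q(u)>0$ otherwise. Call $Q$ *admissible* if
$$
\mathbb E\sup_{u\ne0}\frac{\sum_k|a_k^\top Z_ku_k|}{Q(u)}\le C
$$
for every random $a=(a_1,\dots,a_B)$ that is independent of the designs and satisfies $\mathbb E\|a_k\|^2\le n_k$.

**Lemma 1.** The following functions are admissible.

(a) $Q_r(u)=\mathrm{pen}_r(u)+\sqrt{Bd_r}\,\|u\|_n$, for any $r\in[q]$.

(b) For $B=1$ and fixed subspaces $\mathcal H_1,\dots,\mathcal H_q$ of dimension at most three,
$$Q^\circ(u)=\sqrt n\,\inf\big\{w_r\|x\|_1+\sqrt{d_r}\,\|u\|\big\}.$$
The infimum is over $r\in[q]$ and all $x$ such that $u-x$ is the sum of an element of $\mathcal H_r$ and an $r$-sparse vector.

*Proof.* Suppose that $\mathbb Ee^{g^\top x}\le e^{L\|x\|^2}$ for all $x$. If $\Pi$ is the projection onto a subspace of dimension $j$, a $1/2$-net of its unit sphere gives
$$
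\mathbb P(\|\Pi g\|>t)\le5^je^{-t^2/(16L)}.\tag{9}
$$

(a) Consider a family of at most $2^B$ such vectors $g$. By (9), $\binom qj\le e^{d_j}$ and a union bound, the variable
$$\zeta_0=\max_{g}\max_{j\in[q]}\max_{|J|=j}\frac{\|g_J\|}{\sqrt{d_j+B}}$$
satisfies $\mathbb E\zeta_0^2\le C$. Let $j_0$ be the largest $j$ with $d_j\le B$, or zero if there is none. The $j_0$ largest entries of $g$ have norm at most $\zeta_0\sqrt{2B}$, and $|g|_{(j)}\le\sqrt2\zeta_0w_j$ for $j>j_0$. By rearrangement,
$$
\max_g|g^\top x|\le\sqrt2\,\zeta_0\big(\|x\|_*+\sqrt B\|x\|\big).\tag{10}
$$

Condition on $a$, and apply (10) to the vectors $\sum_k\pm Z_k^\top a_k/\|a\|$ with all choices of signs. Since $\mathbb E\|a\|^2\le n$ and $\sqrt n\|\bar u\|\le\|u\|_n$,
$$\sum_k|a_k^\top Z_k\bar u|\le\zeta\big(\sqrt n\|\bar u\|_*+\sqrt B\|u\|_n\big).$$

Next put $x_k=u_k-\bar u$. Applying (10) with $B=1$ to each $Z_k^\top a_k/\|a_k\|$ gives $|a_k^\top Z_kx_k|\le\zeta_k\|a_k\|\|x_k\|_*$, where $\mathbb E(\zeta_k^2\mid a)\le C$. Hence
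$$
\sum_k|a_k^\top Z_kx_k|\le\Big(\frac1B\sum_k\frac{\zeta_k^2\|a_k\|^2}{n_k}\Big)^{1/2}\Big(B\sum_kn_k\|x_k\|_*^2\Big)^{1/2}.
$$
The first factor has bounded mean. The second is at most $\sqrt2Q_r(u)$, by (2) and $\sum_kn_k\|x_k\|^2\le\|u\|_n^2$.

(b) Condition on $a$ and put $g=Z_1^\top a/\|a\|$. Let $\zeta_0$ be the maximum of $\|\Pi g\|/\sqrt{d_r}$ over all $r$ and all projections onto $\mathcal H_r+\mathbb R^J$ with $|J|\le2r$. For each $r$ there are at most $e^{2d_r}$ maximal sets $J$, so (9) gives $\mathbb E(\zeta_0^2\mid a)\le C$.

Take $r$ and $x$ as in the definition of $Q^\circ$. Split $x$ into blocks $x^0,x^1,\dots$ of $r$ coordinates, in order of decreasing magnitude. Then $\sum_{j\ge1}\|x^j\|\le\|x\|_1/\sqrt r$. Each $x^j$ lies in one of the subspaces above, and so does $u-\sum_{j\ge1}x^j$. Therefore
$$|g^\top u|\le\zeta_0\sqrt{d_r}\big(\|u\|+2\|x\|_1/\sqrt r\big),$$
which proves (b). ∎

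### S.2 Curvature of the reduced-form loss

Fix $(\mu_k^*,b_k^*)\in\Theta_L$ and suppose that
$$Y_k=f_k(\mu_k^*,b_k^*)+\varepsilon_k+\nu_k .$$
Here $\varepsilon$ is independent of the designs, $\|\mathbb E\varepsilon_k\varepsilon_k^\top\|\le L^3$, and $\nu$ is an arbitrary random vector. For $(\mu_k,b_k)\in\Theta_{3L}$, put $u_k=b_k-b_k^*$, $v_k=\mu_k-\mu_k^*$, and
$$
\rho^2=\sum_k\big(n_k\|u_k\|^2+\|b_k^*\|^2|v_k|_k^2\big),\qquad
\mathcal D=\sum_k\big\{\ell_k(\mu_k,b_k)-\ell_k(\mu_k^*,b_k^*)\big\}.
$$

**Lemma 2.** Let $Q$ be either function of Lemma 1, and put $G=Q(u)+\sqrt B\rho$. For each $\eta\in(0,1)$ there is $A=A(\eta,L,p)$ such that, with probability at least $1-\eta$, for all these parameters simultaneously,
$$
c\rho^2-AG-2\|\nu\|^2\ \le\ \mathcal D\ \le\ C\Big(\sum_k\|Z_ku_k\|^2+\rho^2\Big)+AG+\|\nu\|^2 .
$$

*Proof.* Put $\xi_k=Z_kb_k^*$ and $D_k(v)=\Gamma_k^{-1}W_k(v)T_k(\mu_k^*)\Gamma_k$. The resolvent identity gives
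$$
\Delta_k:=f_k(\mu_k,b_k)-f_k(\mu_k^*,b_k^*)=T_k(\mu_k)\Gamma_k\{Z_ku_k+D_k(v_k)\xi_k\}.\tag{11}
$$
The singular values of $T_k(\mu_k)\Gamma_k$ lie in $[c,C]$. Also, $\|D_k(v)\|\le C\|v\|$ and $\|D_k(v)\|_F\asymp|v|_k$.

Write $D_k=D_k^d+D_k^o$ for the diagonal and off-diagonal parts, omitting the argument when it is $v_k$. For unit $i$ of dataset $k$, let $z_i$ be its row of $Z_k$ and let $y_i=u_k+(D_k)_{ii}b_k^*$. Put $\|y\|^2=\sum_i\|y_i\|^2$, summing over all units. Then
$$
\sum_k\|Z_ku_k+D_k\xi_k\|^2=\sum_i(z_i^\top y_i)^2+2\sum_ku_k^\top Z_k^\top D_k^o\xi_k+\sum_k\xi_k^\top(2D_k^d+D_k^{o\top})D_k^o\xi_k.\tag{12}
$$

*Step 1: a deterministic comparison.* We claim that
$$
\|y\|^2+\sum_k\|b_k^*\|^2\|D_k^o\|_F^2\asymp\rho^2.\tag{13}
$$
With $t_k=\operatorname{tr}(D_k)/n_k$, the contribution of dataset $k$ to the left side equals
$$n_k\|u_k+t_kb_k^*\|^2+\|b_k^*\|^2\|D_k-t_kI\|_F^2 .$$
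Let $S'=\Gamma_k^{-1}S_k(\mu_k^*)\Gamma_k$. Because the weight matrices have zero diagonals, $\operatorname{tr}(D_kS')=\operatorname{tr}W_k(v_k)=0$ and $\operatorname{tr}S'=n_k$. Thus
$$n_k|t_k|=|\operatorname{tr}\{(D_k-t_kI)S'\}|\le C\sqrt{n_k}\,\|D_k-t_kI\|_F .$$
Together with $\|D_k\|_F^2=\|D_k-t_kI\|_F^2+n_kt_k^2$, this proves (13).

*Step 2: terms linear in $v$.* Suppose that $M_k$ is a random linear functional on $\mathbb R^p$ with $\mathbb EM_k(v)^2\le C\|b_k^*\|^2|v|_k^2$. Expand $v$ in a basis that diagonalizes $|\cdot|_k^2$. This gives $|M_k(v)|\le\zeta_k\|b_k^*\||v|_k$ for all $v$, with $\mathbb E\zeta_k^2\le C$. By Cauchy–Schwarz,
$$
\sum_k|M_k(v_k)|\le\zeta\sqrt B\rho.\tag{14}
$$

Let $a$ be independent of the designs, with $\|\mathbb Ea_ka_k^\top\|\le C$. Then (14) applies to $a_k^\top D_k(v)\xi_k$ and to $a_k^\top D_k^d(v)\xi_k$. Since $Q$ is admissible,
$$
\sum_k\big(|a_k^\top Z_ku_k|+|a_k^\top D_k\xi_k|+|a_k^\top D_k^d\xi_k|\big)\le\zeta G.\tag{15}
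$$

Now let $H_k(v',v)$ be either of the bilinear maps $\{2D_k^d(v')+D_k^o(v')^\top\}D_k^o(v)$ and $D_k(v')^\top D_k(v)$. We have $\|H_k(\iota_l,v)\|_F\le C|v|_k$. By (F1), (14) applies to the centered version of $\xi_k^\top H_k(\iota_l,v)\xi_k$ for each $l\in[p]$. The coordinates of $v_k$ are bounded, so $\sum_k\xi_k^\top H_k(v_k,v_k)\xi_k$ is within $\zeta G$ of its mean. As $D_k^dD_k^o$ has zero diagonal, computing the means gives
$$
\sum_k\xi_k^\top(2D_k^d+D_k^{o\top})D_k^o\xi_k\ge\frac1L\sum_k\|b_k^*\|^2\|D_k^o\|_F^2-\zeta G,\qquad
\sum_k\|D_k\xi_k\|^2\le C\rho^2+\zeta G.\tag{16}
$$

*Step 3: the noise.* For $z\in\Omega$, put $a_k(z)=\Gamma_k^\top T_k(z)^\top\varepsilon_k$. With $u_k$ and $v_k$ held fixed, $a_k(z)^\top(Z_ku_k+D_k\xi_k)$ is holomorphic in $z$ and equals $\varepsilon_k^\top\Delta_k$ at $z=\mu_k$. Apply (F2) to each $k$, then (15) to the real and imaginary parts of $a(z)$, and then Fubini's theorem:
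$$
\sum_k|\varepsilon_k^\top\Delta_k|\le C\int_\Omega\sum_k|a_k(z)^\top(Z_ku_k+D_k\xi_k)|\,dz\le\zeta G.\tag{17}
$$

*Step 4: the cross term.* We use a standard decoupling argument. Fix $l$ and put $F_k=D_k^o(\iota_l)$. Let the $\Pi_k$ be diagonal matrices with independent Bernoulli$(1/2)$ entries. Since $F_k$ has zero diagonal,
$$Z_k^\top F_k\xi_k=4\,\mathbb E_\Pi\big\{Z_k^\top\Pi_kF_k(I-\Pi_k)\xi_k\big\}.$$
Given $\Pi$, the factors $Z_k^\top\Pi_k$ and $(I-\Pi_k)\xi_k$ involve disjoint rows of $Z_k$. We may therefore replace $\xi$ by an independent copy $\xi'$ without changing the joint law of the vectors in braces. Apply Jensen's inequality, and then admissibility with $a_k=\Pi_kF_k(I-\Pi_k)\xi_k'$, for which $\mathbb E\|a_k\|^2\le Cn_k$. Summing over $l$, we obtain
$$
\sum_k|u_k^\top Z_k^\top D_k^o\xi_k|\le\zeta Q(u).\tag{18}
$$

*Step 5: the sum of squares.* We show that for a large constant $A_1$, with probability at least $1-C/A_1^2$, all parameters satisfy
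$$
\sum_i(z_i^\top y_i)^2\ge\frac{\|y\|^2-A_1G}{4L}.\tag{19}
$$
Let $\phi(x)=x^2\wedge t_0^2$. Since $\|y_i\|\le C$ and $\phi(x)\ge x^2-x^4/t_0^2$, a large constant $t_0$ ensures $\mathbb E\phi(z_i^\top y_i)\ge\|y_i\|^2/(2L)$.

Only parameters with $\|y\|^2>A_1G$ need to be considered. By (13), $G\ge c\|y\|$, so these satisfy $\|y\|^2>c^2A_1^2$. Divide them into shells $t\le\|y\|^2\le2t$, where $t=2^jc^2A_1^2$ and $j\ge0$. Let $\Xi_t$ be the supremum over one shell of
$$\sum_i\{\mathbb E\phi(z_i^\top y_i)-\phi(z_i^\top y_i)\}.$$
On this shell $G\le2t/A_1$. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), and (15) with Rademacher multipliers give $\mathbb E\Xi_t\le Ct/A_1$.

Since $\phi\ge0$, replacing $z_i$ by an independent copy $z_i'$ lowers $\Xi_t$ by at most $\phi(z_i'^\top y_i)$, evaluated at a maximizer over the closure of the shell. The Efron–Stein inequality therefore gives
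$$\operatorname{Var}\Xi_t\le\sup\sum_i\mathbb E\phi(z_i^\top y_i)^2\le Ct .$$
For large $A_1$, Chebyshev's inequality yields $\mathbb P\{\Xi_t>t/(4L)\}\le C/t$. Summing over the shells proves (19).

*Conclusion.* By Markov's inequality, the finitely many variables $\zeta$ are bounded by a constant with probability at least $1-\eta/2$. Choose $A_1$ so that (19) fails with probability at most $\eta/2$. Then (11)–(13) and (16)–(19) give, for a constant $A_2$,
$$
c\rho^2-A_2G\le\|\Delta\|^2\le C\Big(\sum_k\|Z_ku_k\|^2+\rho^2\Big)+A_2G,\qquad|\varepsilon^\top\Delta|\le A_2G .
$$
Finally, $\mathcal D=\|\Delta\|^2-2(\varepsilon+\nu)^\top\Delta$. Bound $2|\nu^\top\Delta|$ by $\|\Delta\|^2/2+2\|\nu\|^2$ for the lower inequality, and by $\|\Delta\|^2+\|\nu\|^2$ for the upper one. ∎

### S.3 Proof of Theorem 1

We intersect a bounded number of events, each with failure probability a small multiple of $\eta$. Fix the deterministic $r$ that minimizes $d_r/\bar n+h^2/r$.

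We need an inequality of Bellec, Lecué and Tsybakov (2018). If $b$ is $j$-sparse, then
$$
\|x\|_*+\|b\|_*-\|b+x\|_*\le2\sum_{i\le j}w_i|x|_{(i)}\le3\sqrt{d_j}\,\|x\|.\tag{20}
$$
To verify it, bound $\|b+x\|_*$ from below by assigning $w_1,\dots,w_j$ to the $j$ largest entries of $|b|$, in order, and the remaining weights to the other coordinates in the order of $|x|$.

Let $\bar\beta=\sum_{k\in\mathcal A}n_k\beta_k/n_{\mathcal A}$, so that $\|\bar\beta-\beta_0\|_1\le h$. Removing the $r$ largest entries of $\bar\beta-\beta_0$ leaves a vector of Euclidean norm at most $h/\sqrt r$. By (2), its sorted norm is at most $3hw_r$. Hence (20) and the triangle inequality give
$$
\|x\|_*+\|\bar\beta\|_*-\|\bar\beta+x\|_*\le3\sqrt{d_s+d_r}\,\|x\|+6hw_r.\tag{21}
$$

*Step 1: the transferring stage.* Consider a minimizer of $\sum_k\ell_k+\tau\,\mathrm{pen}_j$. Lemma 2 with $Q=Q_j$ and $\tau\ge A$ gives
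$$
c\rho^2\le2\|\nu\|^2+2\tau\sqrt{Bd_j}\,\rho+\tau\big\{\mathrm{pen}_j(u)+\mathrm{pen}_j(b^*)-\mathrm{pen}_j(b^*+u)\big\}.\tag{22}
$$
In each application below, $\varepsilon$ consists of the vectors $T_k(\lambda_k)V_k$.

For the pooled estimate, stack the sources into one dataset with block-diagonal weight matrices and block-diagonal $\Gamma$. Take $B=j=1$, reference point $\theta_0$, and $\nu=(f_k(\theta_k)-f_k(\theta_0))_{k\in\mathcal A}$. By (11), $\mathbb E\|\nu\|^2\le Cn_{\mathcal A}h^2$. By (20), the expression in braces in (22) is at most $3\sqrt{d_s}\rho$. Thus
$$
n_{\mathcal A}\|\beta^P-\beta_0\|^2+\|\beta_0\|^2|\lambda^P-\lambda_0|_{\mathcal A}^2\le C(d_s+n_{\mathcal A}h^2).\tag{23}
$$

The same argument on the target, with $\nu=0$, bounds the error of $\beta^T$. Since $\beta^{T,s}$ is a best $s$-sparse approximation of $\beta^T$,
$$
\|\beta^{T,s}-\beta_0\|^2\le4\|\beta^T-\beta_0\|^2\le Cd_s/n_0.\tag{24}
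$$

For the fused estimate, take $B=K$, $j=r$, reference points $\theta_k$, and $\nu=0$. Use (21) for the first part of the penalty. For the second part, use the triangle inequality and $\|\beta_k-\bar\beta\|_1\le2h$. The expression in braces in (22) is then at most
$$3\sqrt{d_s+d_r}\,\rho+10hw_r\sqrt{Kn_{\mathcal A}} .$$
Since $hw_r\sqrt{Kn_{\mathcal A}}\le Kd_r+n_{\mathcal A}h^2/r$,
$$
\|\beta^{F,r}-\bar\beta\|^2\le\frac{\rho^2}{n_{\mathcal A}}\le C\Big(\frac{d_s+Kd_r}{n_{\mathcal A}}+\frac{h^2}r\Big).\tag{25}
$$

*Step 2: the debiasing stage.* Condition on the sources. Apply Lemma 2 to the target, with reference point $\theta_0$, $\nu=0$, $Q=Q^\circ$, and $\mathcal H_j=\operatorname{span}(\beta_0,\beta^P,\beta^{F,j})$.

Let $(j,\gamma,\mu,b)$ be feasible in (5), and put $\pi=\sqrt{n_0}w_j\|b-\gamma\|_1+d_j$. For all three choices of $\gamma$, the vector $\gamma-\beta_0$ is the sum of an element of $\mathcal H_j$ and a $j$-sparse vector. Taking $x=b-\gamma$ in $Q^\circ$ gives $G\le\pi+2\sqrt{d_j}\rho$. Hence, for a constant $A'$ that does not depend on $\tau$,
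$$
c\rho^2-A'\pi\le\mathcal D\le C(\|Z_0u\|^2+\rho^2)+A'\pi .
$$
Take $\tau\ge A'$, and let $\check\rho$ be the value of $\rho$ at $\check\theta$. Comparing the minimizer with any feasible point that has $\mu=\lambda_0$, we get
$$
\check\rho^2\le C\big(\|Z_0u\|^2+n_0\|u\|^2+\pi\big),\qquad u=b-\beta_0.\tag{26}
$$

We use three such points:

1. $j=1$ and $b=\gamma=\beta^P$. Here $\pi=d_1$.
2. $j=r$, $\gamma=\beta^{F,r}$ and $b=\beta^{F,r}-\bar\beta+\beta_0$. Here $\|b\|\le3L$ and $\pi\le2d_r+n_0h^2/r$.
3. $j=s$ and $b=\gamma=\beta^{T,s}$. Here $\pi=d_s$.

In the first two cases $u$ depends only on the sources, so $\|Z_0u\|^2\le Cn_0\|u\|^2$ by Markov's inequality. In the third case $u$ is $2s$-sparse. For fixed unit vectors $a$ and $u$, the variable $a^\top Z_0u$ is sub-Gaussian. Nets on both spheres and a union bound over supports then give $\|Z_0u\|^2\le C(n_0+d_s)\|u\|^2$ for all $2s$-sparse $u$. We use this when $d_s\le n_0$, and the trivial bound $\check\rho^2\le Cn_0$ otherwise. By (24)–(26),
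$$
\frac{\check\rho^2}{n_0}\le C\min\Big\{\|\beta^P-\beta_0\|^2+\frac{d_1}{n_0},\ \ \frac{d_s+Kd_r}{n_{\mathcal A}}+\frac{d_r}{n_0}+\frac{h^2}r,\ \ \frac{d_s}{n_0}\Big\}.\tag{27}
$$

*Step 3: the final comparison.* Put $t=d_1/n_0$, $E^P=\|\beta^P-\beta_0\|^2$ and $\check E=\|\check\beta-\beta_0\|^2$. By (27), $\check E\le C_1(E^P+t)$ for a constant $C_1$. Take $\kappa\ge2C_1+1$.

If the algorithm keeps $\beta^P$, then $E^P\le2\check E+2\kappa t$. If it does not, then $\kappa t<2E^P+2C_1(E^P+t)$, so $t\le CE^P$ and $\check E\le CE^P$. In both cases
$$\|\hat\beta-\beta_0\|^2\le C\min\{E^P,\check E+t\}.$$

If $n_{\mathcal A}\le n_0$, the last entry of (27) bounds this by $Cd_s/N$. Otherwise $n_{\mathcal A}\ge N/2$, and (23) and (27) bound it by
$$C\min\{d_s/n_0,\ d_s/N+\psi(h,\bar n)\}.$$
The error is also at most $16L^2$. This proves (a).

Under Assumption 3, the left side of (23) is at least $cn_{\mathcal A}\|\theta^P-\theta_0\|^2$, and $\check\rho^2\ge cn_0\|\check\theta-\theta_0\|^2$. Repeat Step 3 with the full vectors $\theta^P$ and $\check\theta$. The selected vector has squared error at most $C\mathcal R(\bar n)$, and $\hat\lambda$ is its spatial part. Together with (a), this proves (b). ∎

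### S.4 Proof of Theorem 2

**Lemma 3.** Under Assumptions 1, 2 and 4, for any set $I$ of datasets and any fixed $\mu^*\in\Lambda$,
$$\mathbb E|\tilde\lambda_I-\mu^*|_I^2\le C\Big(1+\sum_{k\in I}|\mu^*-\lambda_k|_k^2\Big).$$

*Proof.* The vector $U_k=X_k\beta_k+V_k$ has i.i.d. centered entries with variance $\sigma_k^2\asymp1$ and bounded fourth moment. Put
$$R_k(\mu)=S_k(\mu)T_k(\lambda_k),\qquad J_k(\mu)=|\det S_k(\mu)|^{-2/n_k}\asymp1,\qquad H_k=J_kR_k^\top R_k .$$
The $k$th summand in (6) is $U_k^\top H_k(\mu)U_k$. Denote its mean by $M_k(\mu)$.

Let $x_i\in[c,C]$ be the eigenvalues of $R_k(\mu)^\top R_k(\mu)$, and let $g$ be their geometric mean. Then
$$M_k(\mu)-M_k(\lambda_k)=\sigma_k^2J_k(\mu)\Big(\sum_ix_i-n_kg\Big).$$
With $\varphi(x)=x-1-\log x$, we have
$$
c\sum_i(x_i-g)^2\le g\sum_i\varphi(x_i/g)=\sum_ix_i-n_kg\le\sum_i\varphi(x_i)\le C\sum_i(x_i-1)^2 .
$$
Moreover, $R_k^\top R_k-aI=T_k(\lambda_k)^\top\{\Psi_k(\mu)-a\Psi_k(\lambda_k)\}T_k(\lambda_k)$ for every $a$. Assumptions 1 and 4(2) therefore give
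$$
M_k(\mu)-M_k(\lambda_k)\asymp|\mu-\lambda_k|_k^2.\tag{28}
$$

Since $\Omega$ is convex, $J_k=\{(\det S_k)^2\}^{-1/n_k}$ and $H_k$ extend holomorphically to $\Omega$, with transposes taken without conjugation. The directional derivative of $J_k$ is
$$\partial_vJ_k=2n_k^{-1}J_k\operatorname{tr}\{T_kW_k(v)\}.$$
It follows that $|J_k|\le C$ and $|\partial_vJ_k|\le C|v|_k/\sqrt{n_k}$ on $\Omega$. Hence $\|\partial_vH_k\|_F\le C|v|_k$ there.

Let $F=\sum_{k\in I}(U_k^\top H_kU_k-M_k)$. Independence and (F1) give $\mathbb E|\partial_vF(z)|^2\le C|v|_I^2$ for $z\in\Omega$. By (F2), $\mathbb E\sup_\Lambda|\partial_vF|^2\le C|v|_I^2$. Expand $v$ in a basis that diagonalizes $|\cdot|_I^2$, and integrate along segments of $\Lambda$. This gives
$$|F(\mu)-F(\mu^*)|\le\zeta|\mu-\mu^*|_I\quad\text{for all }\mu\in\Lambda,\qquad\mathbb E\zeta^2\le C .$$
By (28) and the minimizing property of $\tilde\lambda_I$,
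$$
c\sum_{k\in I}|\tilde\lambda_I-\lambda_k|_k^2\le C\sum_{k\in I}|\mu^*-\lambda_k|_k^2+\zeta|\tilde\lambda_I-\mu^*|_I .
$$
The triangle inequality and Young's inequality complete the proof. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $(I,\mu^*)=(\{k\},\lambda_k)$ for each $k$, and with $(\mathcal A,\lambda_0)$. Three uses of Markov's inequality show that $\mu_k=\lambda_k$, $t=h$ is feasible in Algorithm 2 with probability at least $1-\eta$. On this event the solution has $t\le h$.

At the solution, put $v=\mu_0-\lambda_0$ and $a_k=(\lambda_k-\lambda_0)-(\mu_k-\mu_0)$. Then $\|a_k\|_1\le2h$ and $v-a_k=\mu_k-\lambda_k$. The constraints give
$$
|v|_0\le2\tau',\qquad\sum_{k\in\mathcal A}|v-a_k|_k^2\le4\tau'^2K,\qquad|v|_{\mathcal A}\le2\tau'(1+h\sqrt{m_{\mathcal A}}).
$$
By the first two inequalities, $v/\max\{2L,2\tau'\sqrt{K+1}\}$ is feasible in (7). Thus $\|v\|^2\le CK\omega^2$.

For balanced networks, the first and third inequalities, with $\|v\|\le2L$, bound $\|v\|^2$ by a constant times the right side of (8). The same bound holds for $\omega^2$, since every $v$ feasible in (7) satisfies $|v|_0\le1$ and $|v|_{\mathcal A}\le1+h\sqrt{m_{\mathcal A}}$. Conversely, $x\iota_1$ is feasible in (7) when
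$$x^2=\min\big\{1,\ (2m_0)^{-1},\ \max(h^2,(2m_{\mathcal A})^{-1})\big\}.$$
This proves (8). ∎

### S.5 Proof of the claims in Remark 2

Suppose that the spatial coefficients in (3) or (4) are restricted to a set containing a point $\mu'$ with $\sum_{k\le B}|\mu_k'-\mu_k^*|_k^2\le CB$. At $(\mu',b^*)$, the upper bound of Lemma 2 gives $\mathcal D\le CB+\|\nu\|^2$. Comparing with this point adds that amount to (22) and leaves (23)–(25) unchanged. In (26), the analogous comparison adds a constant, which is absorbed by $\pi\ge1$.

An $N^{-1/2}$-net supplies such a point, because $|v|_k^2\le Cn_k\|v\|^2$. By Lemma 3, the point $(\tilde\lambda_k)_{k\in\mathcal A}$ also qualifies for (4) with the required probability, and it depends only on the sources. Finally, the proof of Lemma 3 applies to minimization over any closed subset of $\Lambda$ that contains $\mu^*$. Moving $\mu^*$ to the nearest point of the net changes only the constant. ∎

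### S.6 Proof of Theorem 3

*Regression coefficients.* We use the following standard bound. Let $\mathbb P_x$ be indexed by the $r$-sparse vectors $x\in\mathbb R^{q-1}$ with $\|x\|\le\epsilon_0$, and suppose that $\mathrm{KL}(\mathbb P_x,\mathbb P_{x'})=n\|x-x'\|^2/2$. Then every estimator has, for some $x$, squared error at least
$$
c\,(\epsilon_0^2\wedge d_r/n)\tag{29}
$$
with probability at least $1/4$.

To see this, let $\epsilon^2$ be a small multiple of $\epsilon_0^2\wedge d_r/n$. If $d_r$ is below a fixed large constant, apply Le Cam's inequality to $\pm\epsilon\iota_1$. Otherwise, the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) gives at least $4\vee e^{cd_r}$ vectors that are $r$-sparse, have norm $\epsilon$, and are $c\epsilon$-separated. Apply Fano's inequality to these.

Set all $\lambda_k=0$. We use two subfamilies, as Li, Cai and Li (2022) do for linear regression. In both, $1\le\|\beta_k\|\le2$.

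First take $\beta_k=(1,x)$ for all $k$, with $r=s-1$, $\epsilon_0=1$ and $n=N$. Since $d_{j+1}\le2d_j$, (29) gives the lower bound $c(1\wedge d_s/N)$.

Next take $\beta_0=(1,x)$ and $\beta_k=(1,0)$ for $k\ge1$, with $r\le s-1$, $\epsilon_0=1\wedge(h/\sqrt r)$ and $n=n_0$. Then $\|x\|_1\le h$, and (29) gives
$$c\min\{1,\ h^2/r,\ d_r/n_0\}.$$
Choose the largest $r\le s-1$ with $d_r/n_0\le h^2/r$.

- If there is none, take $r=1$ and use $h^2\ge\psi(h,n_0)$.
- If $r=s-1$, use $d_r\ge d_s/2$.
- Otherwise, use $\psi(h,n_0)\le2d_{r+1}/n_0\le4d_r/n_0$.

In each case we obtain $c\min\{1,d_s/n_0,\psi(h,n_0)\}$. The larger of the two lower bounds is at least $c\mathcal R(n_0)$.

*Spatial coefficients.* Let $v$ attain (7), with minimizers $a_k$, and put $a_0=0$. We may assume $\|a_k\|_1\le\|v\|_1$, since $a_k=v$ is a minimizer when $\|v\|_1\le h$. Set all $\beta_k=0$ and $\epsilon=1/(4\sqrt pL)$.

Compare the hypothesis that all $\lambda_k=0$ with the hypothesis $\lambda_k=\epsilon(v-a_k)$, $0\le k\le K$. Under the second, $\|\lambda_k\|_1\le1/(2L)$. Both therefore belong to $\mathcal P(s,h)$, and $W=W_k(\lambda_k)$ has norm at most $1/2$. Since $\operatorname{tr}W=0$, the Kullback–Leibler divergence in dataset $k$ is
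$$
\frac12\|W\|_F^2-\log\det(I-W)=\frac12\|W\|_F^2+\sum_{j\ge2}\frac{\operatorname{tr}W^j}j\le\frac32\|W\|_F^2 .
$$
By (7), the total divergence is at most $3\epsilon^2/2\le1/2$. The two values of $\lambda_0$ are $\epsilon\omega$ apart, so the inequalities of Pinsker and Le Cam complete the proof. ∎

### S.7 Proofs of the propositions

*Proof of Proposition 1.* Let $\mathsf Q=(X_0,W_{0,1}X_0,\dots,W_{0,p}X_0)$, which has $d=q(p+1)$ columns. Let $\hat\pi_1$ be the least squares coefficient of $W_{0,1}Y_0$ on $\mathsf Q$. Assumption 4 of ZZX, which concerns this unpenalized coefficient, states that $\|\mathsf Q\|\le C\sqrt{n_0}$ and $\|\hat\pi_1-\pi_1\|^2=O_{\mathbb P}(\log d/n_0)$ for a non-random $\pi_1$. By the normal equations,
$$
\chi(X_0,V_0):=X_0^\top(W_{0,1}Y_0-\mathsf Q\pi_1)=X_0^\top\mathsf Q(\hat\pi_1-\pi_1),\qquad\text{so}\qquad\|\chi\|^2=O_{\mathbb P}(n_0\log d).
$$

Let $V'$ be an independent copy of $V_0$, and let $M=W_{0,1}T_0(\lambda_0)$. The same bound holds for
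$$\chi(X_0,V_0)-\chi(X_0,V')=X_0^\top M(V_0-V').$$
Their Assumption 1 gives $\|M\|_F^2\ge cn_0$ and $\|M\|\le C$. With their Assumption 2, each coordinate of this difference has second moment at least $cn_0$ and fourth moment at most $Cn_0^2$. By the Paley–Zygmund inequality, its squared norm exceeds $cn_0q$ with probability bounded away from zero. Hence $q=O(\log\{q(p+1)\})$, and so $q=O(1)$.

Their row and column sum bounds imply our Assumption 1. Their eigenvalue conditions on the instrumented designs give, for unit vectors $x$ and $v$ and large $n_k$,
$$
cn_k\le\mathbb E\|X_kx\|^2,\qquad cn_k\le\mathbb E\|\Pi_kW_k(v)Y_k\|^2\le C\|\beta_k\|^2|v|_k^2+Cd,
$$
where $\Pi_k$ is the projection onto the instruments of dataset $k$. The first inequality and their sub-Gaussian conditions give our Assumption 2. The second gives our Assumption 3, because $d$ and $\|\beta_k\|$ are bounded and $|v|_k^2\le Cn_k$. ∎

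*Proof of Proposition 2.* We drop the index $k$ and write $n$ for the size of the network.

(a) The matrices $S(\mu)$ are symmetric and nonsingular on the convex set $\Lambda$, and $S(0)=I$. Their eigenvalues are therefore at least $1/L$. Put $S=S(\mu)$ and $S'=S(\mu')$. The minimizing $a$ is positive, since $\operatorname{tr}(S^2S'^2)>0$. With $E=S-\sqrt aS'$,
$$
\operatorname{tr}\{(S^2-aS'^2)E\}=\operatorname{tr}\{(S+\sqrt aS')E^2\}\ge\|E\|_F^2/L,
$$
so $\|S^2-aS'^2\|_F\ge\|E\|_F/L$. Every diagonal entry of $E$ equals $1-\sqrt a$, so $|1-\sqrt a|\sqrt n\le\|E\|_F$. Since $W(\mu'-\mu)=E-(1-\sqrt a)S'$, we get $\|W(\mu'-\mu)\|_F\le C\|E\|_F$.

(b) Write $W$ for the weight matrix and $m=\|W\|_F^2\le n$. The minimum in Assumption 4(2) equals $\|\Psi(\mu)\|_F$ times the sine of the angle between $\Psi(\mu)$ and $\Psi(\mu')$. Both Frobenius norms are of order $\sqrt n$, so we may assume $\mu<\mu'$.

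Suppose that $\mu'\ge0$. The Neumann series for $T(\mu')$ shows that, entrywise,
$$R:=S(\mu)T(\mu')=I+(\mu'-\mu)WT(\mu')\ge I+(\mu'-\mu)W .$$
Thus $(R^\top R)_{ij}\ge(\mu'-\mu)W_{ij}$ for $i\ne j$. For every $a$,
$$L^2\|\Psi(\mu)-a\Psi(\mu')\|_F\ge\|R^\top R-aI\|_F\ge(\mu'-\mu)\sqrt m .$$

Suppose instead that $\mu'<0$. In the Frobenius inner product, put $\alpha_1=\langle W+W^\top,W\rangle\ge m$ and $\alpha_2=\langle W^\top W,W\rangle\ge0$. For $0\le x\le1-1/L$, define
$$
F(x)=\frac{\langle\Psi(-x),W\rangle}{\operatorname{tr}\Psi(-x)}=\frac{\alpha_1x+\alpha_2x^2}{n+mx^2}.
$$
Then
$$
F'(x)=\frac{\alpha_1(n-mx^2)+2\alpha_2nx}{(n+mx^2)^2}\ge\frac m{4Ln}.
$$
Let $H=W-F(-\mu')I$. By Cauchy–Schwarz, $F(-\mu')\le C\sqrt{m/n}$, so $\|H\|_F\le C\sqrt m$. Moreover,
$$\langle\Psi(\mu'),H\rangle=0,\qquad\langle\Psi(\mu),H\rangle\ge n\{F(-\mu)-F(-\mu')\}\ge\frac{m(\mu'-\mu)}{4L}.$$
Hence $\|\Psi(\mu)-a\Psi(\mu')\|_F\ge c(\mu'-\mu)\sqrt m$ for every $a$. ∎
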